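# Surplus width determines the adversarial robustness of interpolating neural network classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. showed that a linear network fitting one-hot labels on $d$ Gaussian points in $\mathbb R^d$ can be fooled by perturbations of size $O(1)$, while the optimal classifier withstands perturbations of order $\sqrt d$. We extend this to non-linear networks of any depth and find the best robustness they can have. Take $n$ points and any $m$ continuous features chosen independently of the data. For any two points, the smallest perturbation that moves one of them across their common decision boundary is stochastically at most $\chi_{m-n+2}/\sqrt2$. For $m\le d$, linear features attain $\chi_{m-n+1}/\sqrt2$, so the bound is exact up to one degree of freedom. If the hidden layers are trained and carry $B$ nats of information about the data, the best robustness is of order $\sqrt{m-n+2}+B^{1/4}$, in a range that extends to the optimal order $\sqrt d$ when $n=d$. For the original linear model we find the limit law of the robustness and show that its gap to the optimal classifier is of order $\sqrt{d\log d}$. The main tool is a waist inequality for odd maps.

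## 1 Introduction

Neural network (NN) classifiers can fit their training data perfectly and still change their decisions under very small perturbations of the input [2]. Proposed causes include (a) near-linear behavior of the network [3], (b) predictive but non-robust features in the data [4], (c) concentration of measure [5], and (d) feature compression, meaning that a decision depends on only a few of the directions that separate the classes [6].

Gao et al. [1] made the last explanation quantitative by comparing the worst-case performance of a network with that of the minimum-distance classifier. Their main theorem [1, Theorem 1] concerns $d$ Gaussian points in $\mathbb R^d$, each forming its own class, and a network whose outputs at these points are one-hot. The network can be attacked with a perturbation that is bounded in probability, whereas the minimum-distance classifier tolerates about $\sqrt{d/2}$. The proof inverts the data matrix, so it needs a linear network and exactly $d$ points. Their non-linear result [1, Theorem 7] is a first-order approximation, and its gap is obtained by modeling the gradients as independent Gaussian vectors.

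In this paper we prove that the phenomenon needs neither linearity nor a model for the gradients. It is governed by the *surplus width* $m-n$, where $m$ is the number of features read by the output layer and $n$ is the number of training points.

For arbitrary continuous features independent of the data, we bound the typical robustness by about $\sqrt{(m-n+2)/2}$, and the constant is optimal (Section 2). For the linear model of [1] we obtain the exact asymptotics, which improve the gap $\sqrt d$ to $\sqrt{d\log d}$ (Section 3). We then allow many points per class and non-linear generative models (Section 4). Finally, we give matching upper and lower bounds for trained hidden layers (Section 5).

**Related works.** Compared with [1]: 1) the hidden layers may have any depth, any continuous activations and weights of any size; 2) the number of points is not tied to the dimension; 3) the condition on the outputs is weaker; 4) the bounds come with matching constructions. Our first step, projecting away the other training points, is the feature-space version of the QR argument in [1]. The new step replaces their explicit linear attack by a topological one.

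Adversarial examples in random networks are established in [9, 10, 11], where the weights are independent of the attacked point. The papers [12, 13, 14] treat two-layer ReLU networks trained by gradient methods on nearly orthogonal points or clusters. Their hypotheses are not comparable with ours, since we constrain the fitted outputs and leave the architecture and the algorithm free. For random feature and tangent kernel models, [18, 19] bound gradient-based measures of sensitivity for particular random feature maps. We bound the distance to the decision boundary for every feature map.

The law of robustness [15] and its recent extensions [16, 17] concern a global Lipschitz constant or the margin of a fresh point. In our normalization, their scale for the tolerable perturbation is $\sqrt{P/n}$ for a model with $P$ parameters. When $m=n=d$, the output layer alone has $d^2$ parameters, so this scale is at least $\sqrt d$ and shows no gap. Concentration bounds for fresh points [5] also apply to the minimum-distance classifier, so they cannot show a gap either.

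We use the waist inequality of Gromov [7] in the form for odd maps proved by Akopyan and Karasev [8]. Waist inequalities were applied to dimensionality reduction in [20], and inputs with equal features were linked to adversarial vulnerability in [21]. The change of measure in Section 5 follows [22, 23], and mutual information enters a law of robustness in [24]. To our knowledge, no earlier result bounds the robustness of general non-linear networks by their surplus width.

**Notations.** We write $\|\cdot\|$ for the $\ell_2$ norm and $\chi_k$ for the norm of a standard Gaussian vector in $\mathbb R^k$. Logarithms are natural. Except in Section 4, the data $x_1,\dots,x_n$, $n\ge2$, are independent $\mathcal N(0,I_d)$ vectors, $x_i$ has label $i$, and $X=[x_1,\dots,x_n]$.

A network has outputs
$$f_j(x)=w_j^T\phi(x),$$
where the *feature map* $\phi:\mathbb R^d\to\mathbb R^m$ is continuous. Usually $\phi$ is the last hidden layer, and an output bias counts as one constant feature. For a linear network without biases we can take $\phi(x)=x$, whatever its depth, widths and training. We assume $m\ge n$, padding with zero features if necessary, and set
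$$K=m-n+2 .$$
The targeted and untargeted robust radii are
$$r_{ij}=\inf\{\|e\|: f_j(x_i+e)\ge f_i(x_i+e)\},\qquad r_i=\min_{j\ne i}r_{ij}.$$
For the minimum-distance classifier, $r_{ij}=\|x_i-x_j\|/2$ has the law of $\chi_d/\sqrt2$. If $\log n=o(d)$, all its radii are $(1+o(1))\sqrt{d/2}$ with probability tending to one.

We use $\mathbb E\chi_k\le\sqrt k$ and Gaussian concentration [25]: if $H$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then
$$\operatorname{Var}H\le\Lambda^2,\qquad \mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{\lambda^2\Lambda^2/2},\qquad \mathbb P(\pm(H-\mathbb EH)\ge s)\le e^{-s^2/(2\Lambda^2)}. \tag{G}$$

## 2 Feature compression limits the robustness of non-linear networks

The condition imposed in [1] is
$$f_j(x_i)=\mathbf 1\{j=i\}\qquad\text{for all } i,j. \tag{1}$$
Least-squares training of the output layer achieves it whenever $\phi(x_1),\dots,\phi(x_n)$ are linearly independent. We only need the correct class to win and the wrong classes to be tied:
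$$f_i(x_i)>f_j(x_i)=f_l(x_i)\qquad\text{for all } i \text{ and all } j,l\ne i. \tag{2}$$
In Theorems 1 and 6, the radii of a network are set to zero on the event that (2) fails. Thus (2) need not hold almost surely.

**Theorem 1.** *Let $\phi$ be continuous and independent of $X$. The output weights may depend on $\phi$ and $X$ in any way.*

*(a) For all $i\neq j$ and $t>0$,*
$$\mathbb P\big(\min(r_{ij},r_{ji})>t\big)\le \mathbb P\big(\chi_K/\sqrt2>t\big).$$

*(b) For all $s>0$, the expected number of classes $i$ with $r_i>\sqrt{K/2}+s$ is at most $1+ne^{-s^2/2}$.*

*(c) If $m\le d$, there is a linear network with $m$ fixed features that satisfies (1) almost surely, and for which $r_{ij}=r_{ji}$ has the law of $\chi_{K-1}/\sqrt2$ for all $i\ne j$.*

**Remarks 1:** Take $m=n=d$ and condition (1), as in [1]. The output weights are then unique, so the $r_i$ are identically distributed. Part (b) gives, for each class,
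$$\mathbb P(r_i>1+s)\le 1/d+e^{-s^2/2}.$$
This is the $O(1)$ bound of [1] for every continuous feature map independent of the data.

**Remarks 2:** By (a) and (c), when $m<d$ no choice of $m$ continuous features has a better pairwise radius than $m+1$ linear features. If $n\to\infty$ and $K/\log n\to\infty$, then (G) and a union bound show that the network in (c) has $r_i=(1+o(1))\sqrt{K/2}$ for all $i$, with probability tending to one. The leading constant in (b) is therefore also optimal. Relative to the minimum-distance classifier, the best typical robustness is then $(1+o(1))\sqrt{K/d}$.

**Proof.** We need two lemmas. The first says that a continuous map to a low-dimensional space identifies two points near any typical pair. For a continuous $\psi:\mathbb R^d\to\mathbb R^k$, define the *collision distance*
$$\Delta(\psi;x,x')=\min\{\|e\|:\psi(x+e)=\psi(x'-e)\}.$$
The set of admissible $e$ is closed and contains $(x'-x)/2$, so the minimum exists. The condition $\Delta\le t$ is closed in $(\psi,x,x')$ under locally uniform convergence of $\psi$, so $\Delta$ is measurable.

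**Lemma 2.** *Let $\psi:\mathbb R^d\to\mathbb R^k$ be a fixed continuous map, and let $x,x'$ be independent $\mathcal N(0,I_d)$ vectors. Then for all $t>0$,*
$$\mathbb P(\Delta(\psi;x,x')>t)\le\mathbb P(\chi_k/\sqrt2>t).$$

**Proof.** If $k\ge d$, use $\Delta\le\|x-x'\|/2$, which has the law of $\chi_d/\sqrt2$.

For $k<d$ we use [8, Theorem 4.2]. It states that if $\mu$ is a radially symmetric measure on $\mathbb R^d$ and $F:\mathbb R^d\to\mathbb R^k$ is continuous and odd, then the $t$-neighborhood of $F^{-1}(0)$ has $\mu$-measure at least that of the $t$-neighborhood of a linear subspace of codimension $k$. For $v\sim\mathcal N(0,I_d)$ this gives
$$\mathbb P\big(\operatorname{dist}(v,F^{-1}(0))>t\big)\le\mathbb P(\chi_k>t). \tag{3}$$

Put $u=(x+x')/\sqrt2$ and $v=(x-x')/\sqrt2$. These are independent standard Gaussian vectors. For fixed $u$, the map
$$F_u(v)=\psi\Big(\frac{u+v}{\sqrt2}\Big)-\psi\Big(\frac{u-v}{\sqrt2}\Big)$$
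is continuous and odd. Moreover $F_u(v+\sqrt2\,e)=\psi(x+e)-\psi(x'-e)$. Hence $\Delta=\operatorname{dist}(v,F_u^{-1}(0))/\sqrt2$. Apply (3) conditionally on $u$. $\square$

The second lemma identifies the compressed features. For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ be the orthogonal projection of $\mathbb R^m$ onto the orthogonal complement of $\operatorname{span}\{\phi(x_l):l\notin S\}$, and put $\psi_S=\Pi_S\phi$. The map $\psi_S$ is determined by $\phi$ and the points outside $S$.

**Lemma 3.** *Suppose that (2) holds and $|S|\ge2$. Then $\Pi_S$ has rank $m-n+|S|$, and for distinct $i,j\in S$,*
$$\min(r_{ij},r_{ji})\le\Delta(\psi_S;x_i,x_j).$$

**Proof.** Fix $i\in S$. For $l,l'\notin S$, condition (2) says that $(w_l-w_i)^T\phi(x_{l'})$ is positive if $l'=l$ and zero otherwise. So the vectors $\phi(x_l)$, $l\notin S$, are linearly independent, which gives the rank.

For $i,j\in S$, condition (2) makes $w_i-w_j$ orthogonal to $\phi(x_l)$ for all $l\notin S$. Therefore, on all of $\mathbb R^d$,
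$$f_i-f_j=(w_i-w_j)^T\psi_S . \tag{4}$$
If $\psi_S(x_i+e)=\psi_S(x_j-e)$, then $f_i-f_j$ takes the same value at these two points. If that value is at most zero, then $r_{ij}\le\|e\|$. Otherwise $r_{ji}\le\|e\|$. $\square$

For (a), take $S=\{i,j\}$ and condition on $\phi$ and on the other $n-2$ points. If the rank of $\Pi_S$ is not $K$, then (2) fails and the radii are zero. Otherwise $\psi_S$ is a fixed continuous map into a $K$-dimensional space, and $x_i,x_j$ are still independent standard Gaussian vectors. Lemmas 2 and 3 give (a).

For (b), let $t=\sqrt{K/2}+s$ and let $J$ be the number of classes with $r_i>t$. Any two such classes have $\min(r_{ij},r_{ji})>t$. By (a) and (G),
$$\mathbb E\,J(J-1)\le n^2\,\mathbb P(\chi_K>\sqrt K+\sqrt2\,s)\le n^2e^{-s^2}.$$
Since $J\le1+\sqrt{J(J-1)}$, Jensen's inequality gives (b).

For (c), let $\phi(x)$ be the first $m$ coordinates of $x$, and put $a_l=\phi(x_l)$. Let $w_1,\dots,w_n$ be the dual basis of $a_1,\dots,a_n$ in their span, so that (1) holds. Let $H$ be the $(n-1)$-dimensional span of $a_i+a_j$ and the $a_l$ with $l\ne i,j$. Let $z$ be the projection of $a_i-a_j$ onto $H^\perp$.

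The vector $w_i-w_j$ lies in $H+\mathbb Rz$, is orthogonal to $H$, and has inner product $2$ with $a_i-a_j$. Hence $w_i-w_j=2z/\|z\|^2$, and
$$r_{ij}=r_{ji}=1/\|w_i-w_j\|=\|z\|/2 .$$
Finally, $a_i-a_j\sim\mathcal N(0,2I_m)$ is independent of $H$, so $\|z\|$ has the law of $\sqrt2\,\chi_{m-n+1}$. $\square$

**Remarks 3:** Identity (4) is an exact, global form of feature compression. Fitting the other training points uses up $n-2$ features, and only $K$ remain to decide between classes $i$ and $j$. Lemma 2 shows that making these $K$ features non-linear does not compensate for their small number.

**Remarks 4:** Our radii count a tie as a successful attack, while [1] asks for $f_j>f_i$. For linear networks the two definitions agree. In general, the strict definition costs at most a factor $2$ in the radii in (a) and (b).

To see this, suppose that both strict radii exceed $2t$. Then $g=f_i-f_j$ is non-negative within distance $2t$ of $x_i$ and non-positive within distance $2t$ of $x_j$. Let $\bar\psi(x)$ and $\bar g(x)$ be the averages of $\psi_{\{i,j\}}$ and $g$ over the ball of radius $t$ about $x$. Since $g(x_i)>0>g(x_j)$, the function $\bar g=(w_i-w_j)^T\bar\psi$ is positive at distance less than $t$ from $x_i$ and negative at distance less than $t$ from $x_j$. Thus $\Delta(\bar\psi;x_i,x_j)\ge t$, and we apply Lemma 2 to $\bar\psi$.

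## 3 Linear networks with one-hot outputs lose a further logarithmic factor

We now return to the exact model analyzed in [1, Theorem 1]. The attacker may choose among $d-1$ target classes, and this makes every radius tend to zero.

**Theorem 4.** *Let $n=d$, and consider a linear network without biases, of any depth, that satisfies (1). Put $T_d=\sqrt d\,s_{\min}(X)$, where $s_{\min}$ is the least singular value, and $\lambda_d=\sqrt{2\log d}$. As $d\to\infty$, in probability,*
$$\frac{\lambda_d\, r_i}{T_d}\to1\ \text{ for each fixed } i,\qquad \frac{\lambda_d\max_ir_i}{T_d}\to1,\qquad \frac{\lambda_d\min_ir_i}{T_d}\to\frac12 .$$
*In particular, for all $t>0$,*
$$\mathbb P\Big(\max_i r_i>\frac{t}{\sqrt{2\log d}}\Big)\to e^{-t-t^2/2}.$$

**Remarks:** For every constant $C>0$, with probability tending to one, all classes can be attacked with perturbations smaller than $C$. For a given class, the minimum-distance classifier is more robust by the factor $(1+o(1))\sqrt{d\log d}/T_d$.

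**Proof.** Edelman [26] proved that $\mathbb P(T_d>t)\to e^{-t-t^2/2}$. So the last claim follows from the others, and $T_d$ is bounded in probability.

By (1), the network computes $x\mapsto X^{-1}x$. Thus $w_j^T$ is the $j$-th row of $X^{-1}$, and
$$1/r_i=\max_j\|w_i-w_j\|.$$
Also, $1/\|w_i\|$ is the distance from $x_i$ to the span of the other points, so it has the law of $\chi_1$.

By rotation invariance, we can take a singular value decomposition $X=U\Sigma V^T$ with $V$ Haar distributed and independent of $\Sigma$. Put $A=\Sigma^{-1}/\sqrt d$ and $a=\|A\|_{\rm op}=1/T_d$. Let $z_j^T$ be $\sqrt d$ times the $j$-th row of $V$. Then $U^Tw_j=Az_j$. Each $z_j$ is independent of $A$ and has the law of $\sqrt d\,g/\|g\|$, where $g\sim\mathcal N(0,I_d)$.

We first bound the Frobenius norm $\|A\|_F$. The coordinates of $z_1$ have second moment $1$ and fourth moment at most $3$. Hence
$$\mathbb E(\|w_1\|^2\mid A)=\|A\|_F^2,\qquad \mathbb E(\|w_1\|^4\mid A)\le3\|A\|_F^4 .$$
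The Paley–Zygmund inequality gives $\mathbb P(\|w_1\|^2\ge\|A\|_F^2/2\mid A)\ge1/12$. So for all $M>0$,
$$\mathbb P(\|A\|_F>M)\le12\,\mathbb P(\chi_1<\sqrt2/M).$$
It follows that $\|A\|_F/a$ is bounded in probability. The same is true of $\|w_i\|/a$ for each fixed $i$.

Next we bound the longest row. The function $g\mapsto\|Ag\|$ is $a$-Lipschitz and has mean at most $\|A\|_F$. Fix $\epsilon\in(0,1)$. By (G) and a union bound over $j$,
$$\max_j\|w_j\|\le\frac{\|A\|_F+a\lambda_d\sqrt{1+\epsilon}}{1-\epsilon}$$
except with probability at most $d^{-\epsilon}+d\,\mathbb P(\chi_d<(1-\epsilon)\sqrt d)=o(1)$. Writing $o_P(1)$ for terms that tend to zero in probability, we obtain
$$\max_j\|w_j\|\le(1+o_P(1))\,a\lambda_d .$$
The triangle inequality now gives
$$1/r_i\le(1+o_P(1))\,a\lambda_d\ \text{ for fixed } i,\qquad \max_i1/r_i\le(2+o_P(1))\,a\lambda_d . \tag{5}$$

For the reverse bounds, let $\xi$ be $\sqrt d$ times the column of $V$ belonging to $s_{\min}(X)$. Keeping only the corresponding coordinate of $A(z_i-z_j)$ gives $\|w_i-w_j\|\ge a|\xi_i-\xi_j|$.

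The vector $\xi$ also has the law of $\sqrt d\,g/\|g\|$. The maximum of $d$ independent standard Gaussian variables is $(1+o_P(1))\lambda_d$, so
$$R:=\max_j\xi_j-\min_j\xi_j=(2+o_P(1))\lambda_d .$$
Every $\xi_i$ is at distance at least $R/2$ from one of the two extreme coordinates. Therefore $\min_i1/r_i\ge aR/2$ and $\max_i1/r_i\ge aR$. Together with (5), this proves the three limits. $\square$

The logarithmic factor depends on the normalization in (1). Dividing each output $f_j$ by $\|w_j\|$ preserves (2) and gives $r_i\ge1/(2\|w_i\|)$, which has the law of $\chi_1/2$. So no such factor can be added to Theorem 1(b).

## 4 Feature compression with many data points per class

We next allow any number of classes, including two, and data produced by a non-linear generator. Here $r_i$ is the distance from $x_i$ to the set where the output of its class is not the unique largest output.

**Theorem 5.** *Let $x_l=G(z_l)$ for $l=1,\dots,n$, where the $z_l$ are independent standard Gaussian vectors of any common dimension and $G$ is a fixed $\Lambda$-Lipschitz map. Fix labels $y_1,\dots,y_n$, and let $\phi$ be continuous and independent of the $z_l$. Let $\mathcal E$ be the event that the $\phi(x_l)$ are linearly independent and $f_y(x_l)=\mathbf 1\{y=y_l\}$ for all $y,l$. If $y_i\ne y_j$, then for all $t>0$,*
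$$\mathbb P\big(\mathcal E\text{ and }\min(r_i,r_j)>\Lambda t\big)\le\mathbb P\big(\chi_{K+1}/\sqrt2>t\big).$$

**Proof.** Put $S=\{i,j\}$, and condition on $\phi$ and on the $z_l$ with $l\notin S$. We may assume that the corresponding $\phi(x_l)$ are linearly independent, since otherwise $\mathcal E$ fails. Then $\Pi_S$ has rank $K$. There is a unique vector $b$ in the span of these $\phi(x_l)$ with
$$b^T\phi(x_l)=\mathbf 1\{y_l=y_i\}-\mathbf 1\{y_l=y_j\}\qquad(l\notin S).$$
Under our conditioning,
$$\psi(z)=\big(\Pi_S\phi(G(z)),\ b^T\phi(G(z))\big)$$
is a fixed continuous map into a space of dimension $K+1$.

On $\mathcal E$, the vector $w_{y_i}-w_{y_j}-b$ lies in the range of $\Pi_S$. So $(f_{y_i}-f_{y_j})\circ G$ is a function of $\psi$. If $\psi(z_i+e)=\psi(z_j-e)$, then, as in Lemma 3, either $G(z_i+e)$ is an adversarial example for $x_i$ or $G(z_j-e)$ is one for $x_j$. Hence $\min(r_i,r_j)\le\Lambda\,\Delta(\psi;z_i,z_j)$, and Lemma 2 finishes the proof. $\square$

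The adversarial examples found here lie in the range of the generator. In [1, Theorem 4], both the generator and the network are linear.

## 5 Networks with trained hidden layers

Some restriction on the training of non-linear hidden layers is necessary. Take $n=m=d$, $\theta=d^{2/3}$, and
$$f_j(x)=\operatorname{ReLU}(p_j(x)),\qquad p_j(x)=\frac{x_j^Tx-\theta}{\|x_j\|^2-\theta}.$$
With probability tending to one, $|x_i^Tx_j-d\,\mathbf 1\{i=j\}|\le\theta$ for all $i,j$, and then (1) holds. Fix $\epsilon\in(0,1)$. Uniformly over $\|e\|\le(1-\epsilon)\sqrt{d/2}$, we have $p_j(x_i+e)=\mathbf 1\{j=i\}+x_j^Te/d+o(1)$. At $x_i+e$ this gives $p_i>0$ and $p_i-p_j\ge\epsilon-o(1)$ for $j\ne i$. This network is asymptotically as robust as the minimum-distance classifier.

Its hidden layer stores the whole data set. We now determine how much must be stored to reach a given robustness. We regard $\phi$ as a random continuous map and write $I(\phi;X)$ for its mutual information with the data. The output weights are not counted and remain unrestricted.

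Let $\bar r$ be the average of $\min(r_{ij},r_{ji})$ over all pairs of classes. Let $r_{\rm med}$ be the $(\lfloor n/2\rfloor+1)$-th largest of $r_1,\dots,r_n$.

**Theorem 6.** *Let $0\le B\le\lfloor n/2\rfloor^2$.*

*(a) Every network with $m$ continuous features and $I(\phi;X)\le B$ satisfies*
$$\tfrac14\,\mathbb E\,r_{\rm med}\le\mathbb E\,\bar r\le\sqrt{K/2}+2B^{1/4}.$$

*(b) Suppose that $n\le d$ and $m+\sqrt B\le2d$. There is a network with $m$ features and $I(\phi;X)\le B$ that satisfies (2) almost surely and has*
$$\mathbb E\,r_{\rm med}\ge c\,\big(\sqrt K+B^{1/4}\big),$$
*where $c>0$ is an absolute constant. Its feature map is a ReLU layer followed by an affine layer.*

**Remarks:** If the hidden layers have $P$ trainable parameters of $b$ bits each, then $I(\phi;X)\le Pb\log2$ for every training algorithm, including adversarial training. For $n=d$, part (a) gives $\mathbb E\,r_{\rm med}=o(\sqrt d)$ whenever $m=d+o(d)$ and $B=o(d^2)$. To reach the optimal order, a network satisfying (2) needs either $\Omega(d)$ surplus features or $\Omega(d^2)$ nats in its hidden layers. By (b), either resource suffices.

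**Proof.** For (a), we attack many pairs at once, so that they share the information $B$. The price is a larger space of compressed features.

Fix $p$ disjoint pairs $\{i_k,j_k\}$, $k=1,\dots,p$. Let $S$ be their union and put $K'=K+2p-2$. Define
$$\Delta_k=\Delta(\psi_S;x_{i_k},x_{j_k})\,\mathbf 1\{\operatorname{rank}\Pi_S=K'\}.$$
This is a function of $(\phi,X)$ alone. By Lemma 3, $\min(r_{i_kj_k},r_{j_ki_k})\le\Delta_k$.

Let $Q$ be the product of the marginal laws of $\phi$ and $X$. Under $Q$, given $\phi$ and the points outside $S$, the $\Delta_k$ are independent. By Lemma 2, each is stochastically at most $\chi_{K'}/\sqrt2$. So (G) gives, for $\lambda>0$,
$$\log\mathbb E_Q\exp\Big(\lambda\sum_k\Delta_k\Big)\le p\Big(\lambda\sqrt{K'/2}+\frac{\lambda^2}4\Big).$$
The Donsker–Varadhan inequality [25] states that $\mathbb EH\le I(\phi;X)+\log\mathbb E_Qe^H$ for every measurable $H(\phi,X)\ge0$. Hence, under the true joint law,
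$$\frac1p\sum_k\mathbb E\Delta_k\le\sqrt{K'/2}+\inf_{\lambda>0}\Big(\frac\lambda4+\frac B{p\lambda}\Big)=\sqrt{K/2+p-1}+\sqrt{B/p}.$$
Averaging over all choices of the $p$ disjoint pairs gives the same bound for $\mathbb E\bar r$.

Take $p=\max(1,\lceil\sqrt B\rceil)$, which is at most $\lfloor n/2\rfloor$. Then $p-1\le\sqrt B$ and $B/p\le\sqrt B$, and the bound on $\mathbb E\bar r$ follows.

At least $(n+1)/2$ classes have $r_i\ge r_{\rm med}$. The pairs among these classes make up at least a quarter of all pairs, so $\bar r\ge r_{\rm med}/4$. This proves (a).

For (b), we start from $m+L$ fixed features and use $O(L^2)$ nats to choose $L$ directions that can be discarded. Put
$$L=\begin{cases}0,&K\ge\sqrt B,\\ \lfloor\sqrt B/4\rfloor,&K<\sqrt B,\end{cases}\qquad M=m+L\le2d,\qquad q=M-n+1 .$$

*The fixed features.* Let $h(t)=(|t|-\sqrt{2/\pi})/\sqrt{1-2/\pi}$. Let $\Psi(x)$ consist of the first $M$ entries of $(x,h(x))\in\mathbb R^{2d}$, where $h$ acts coordinatewise. Both $t$ and $|t|$ are linear combinations of $\operatorname{ReLU}(t)$ and $\operatorname{ReLU}(-t)$, so $\Psi$ is an affine image of a ReLU layer. For standard Gaussian $x$ we have $\mathbb E\,\Psi(x)\Psi(x)^T=I_M$. The map $\Psi$ is $2$-Lipschitz, because $1+(1-2/\pi)^{-1}<4$.

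Since $n\le\min(d,M)$, the vectors $\Psi(x_l)$ are almost surely linearly independent. Let $u_1,\dots,u_n$ be their dual basis in their span. Then $1/\|u_i\|=\|P_i\Psi(x_i)\|$, where $P_i$ is the rank-$q$ projection onto the orthogonal complement of the other $\Psi(x_l)$.

Given the other points, this is a $2$-Lipschitz function of $x_i$ with second moment $q$. For $q\ge16$, (G) shows that its mean is at least $\sqrt{q-4}\ge\sqrt{3q}/2$, and then that
$$\mathbb P(\|u_i\|>2/\sqrt q)\le e^{-(\sqrt3-1)^2q/32}\le e^{-q/64}. \tag{6}$$

*Discarding $L$ directions.* If $L=0$, put $\phi=\Psi$ and $v_i=u_i$. Otherwise choose, as a measurable function of $X$, an $M\times L$ matrix $Y$ with orthonormal columns orthogonal to all the $\Psi(x_l)$. This is possible because $M-n\ge L$. Let $\Gamma$ be an independent $M\times L$ standard Gaussian matrix, and put
$$N=\Gamma+5\sqrt L\,Y .$$
Almost surely $\ker N^T$ has dimension $m$. Let the columns of $A$ be an orthonormal basis of this kernel, chosen as a measurable function of $N$, and set $\phi=A^T\Psi$. By data processing and the formula for the relative entropy of shifted Gaussians,
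$$I(\phi;X)\le I(N;X)\le\mathbb E\,D_{\rm KL}\big(\operatorname{law}(N\mid X)\,\|\,\operatorname{law}(\Gamma)\big)=\tfrac{25}2L^2\le B .$$

The matrix $N^TY=\Gamma^TY+5\sqrt L\,I_L$ is almost surely invertible. Define
$$v_i=u_i-Y(N^TY)^{-1}N^Tu_i .$$
Then $N^Tv_i=0$ and $v_i^T\Psi(x_l)=\mathbf 1\{i=l\}$. Since $Y^Tu_i=0$, the two terms in $v_i$ are orthogonal, and $N^Tu_i=\Gamma^Tu_i$.

Given $X$, the matrix $\Gamma^TY$ is an $L\times L$ standard Gaussian matrix, whose expected operator norm is at most $2\sqrt L$ [27]. By (G), each of the bounds
$$\|\Gamma^TY\|_{\rm op}\le3\sqrt L,\qquad\|\Gamma^Tu_i\|\le2\sqrt L\,\|u_i\|$$
fails with probability at most $e^{-L/2}$. When both hold, $\|(N^TY)^{-1}\|_{\rm op}\le1/(2\sqrt L)$, and therefore
$$\|v_i\|\le\sqrt2\,\|u_i\|. \tag{7}$$

*The output layer.* Put $f_j=v_j^T\Psi/\|v_j\|$. This is a linear function of $\phi$, because $AA^Tv_j=v_j$ when $L\ge1$. Condition (2) holds. For $j\ne i$, the function $f_i-f_j$ is $4$-Lipschitz and equals $1/\|v_i\|$ at $x_i$. Hence
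$$r_i\ge\frac1{4\|v_i\|}. \tag{8}$$

Let $D=K+\sqrt B$, and suppose first that $D\ge2000$. If $K\ge\sqrt B$, then $L=0$ and $q=K-1\ge D/10$. Otherwise $q\ge L\ge D/8-1\ge D/10$. In both cases, (6), (7) and (8) give
$$r_i\ge\frac{\sqrt{D/10}}{8\sqrt2}$$
with probability at least $1-e^{-200/64}-2e^{-100}>0.9$.

If $D<2000$, use instead the first $n$ coordinates as $\Psi$, take $L=0$, and pad $\phi$ with zeros. Then $1/\|v_i\|$ has the law of $\chi_1$, so (8) gives $r_i\ge1/40$ with probability at least $0.9$.

In all cases there is an absolute constant $c'>0$ with $\mathbb P(r_i<c'\sqrt D)\le0.1$ for every $i$. By Markov's inequality, with probability at least $0.8$ fewer than $n/2$ classes have $r_i<c'\sqrt D$. On this event $r_{\rm med}\ge c'\sqrt D$. Since $\sqrt{2D}\ge\sqrt K+B^{1/4}$, this proves (b). $\square$

## 6 Conclusion

An interpolating network decides between two classes using only $m-n+2$ of its features. For continuous features independent of the data, this limits the typical robust radius to about $\sqrt{(m-n+2)/2}$, and linear features are optimal up to one degree of freedom. Training the hidden layers with $B$ nats of information is worth, in order of magnitude, $\sqrt B$ additional features.

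The results have three limitations. They require exact ties or exact one-hot outputs, so they do not cover approximate fitting. The non-linear attacks are shown to exist, but we give no efficient algorithm for finding them. Finally, we do not know whether the logarithmic factor of Theorem 4 holds for all non-linear feature maps under the stricter condition (1).

## References

[1] J. Gao, Z. Lu, R. Mudumbai, X. Wu, J. Yi, M. Cho, C. Xu, H. Xie, and W. Xu. Feature compression is the root cause of adversarial fragility in neural network classifiers. arXiv:2406.16200.

[2] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. ICLR, 2014.

[3] I. Goodfellow, J. Shlens, and C. Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572.

[4] A. Ilyas, S. Santurkar, D. Tsipras, L. Engstrom, B. Tran, and A. Madry. Adversarial examples are not bugs, they are features. NeurIPS, 2019.

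[5] A. Fawzi, H. Fawzi, and O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.

[6] H. Xie, J. Yi, W. Xu, and R. Mudumbai. An information-theoretic explanation for the adversarial fragility of AI classifiers. ISIT, 2019.

[7] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13:178–215, 2003.

[8] A. Akopyan and R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. In *Geometric Aspects of Functional Analysis*, Springer, 2020. Theorem numbering as in arXiv:1808.07350.

[9] P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.

[10] A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209.

[11] A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415.

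[12] G. Vardi, G. Yehudai, and O. Shamir. Gradient methods provably converge to non-robust networks. NeurIPS, 2022.

[13] S. Frei, G. Vardi, P. Bartlett, and N. Srebro. The double-edged sword of implicit bias: generalization vs. robustness in ReLU networks. NeurIPS, 2023.

[14] B. Li, Z. Pan, K. Lyu, and J. Li. Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. arXiv:2410.10322.

[15] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[16] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.

[17] J. von Berg, A. Fono, M. Datres, S. Maskey, and G. Kutyniok. The price of robustness: stable classifiers need overparameterization. arXiv:2603.02806.

[18] E. Dohmatob. Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630.

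[19] S. Bombari, S. Kiyani, and M. Mondelli. Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. arXiv:2302.01629.

[20] K. Y. C. Lui, G. W. Ding, R. Huang, and R. J. McCann. Dimensionality reduction has quantifiable imperfections: two geometric bounds. arXiv:1811.00115.

[21] J.-H. Jacobsen, J. Behrmann, R. Zemel, and M. Bethge. Excessive invariance causes adversarial vulnerability. ICLR, 2019.

[22] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[23] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[24] T. Kumar, K. Luo, and M. Sellke. No free prune: information-theoretic barriers to pruning at initialization. ICML, 2024.

[25] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Chapters 3–5. Oxford University Press, 2013.

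[26] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9:543–560, 1988.

[27] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.
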